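\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,mathtools,bm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\tobs}{T_{\mathrm{tot}}}
\newcommand{\tdep}{\tau_{\mathrm{dep}}}
\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\varepsilon_0}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A Short Proof of the Exponential Quantum Advantage in Stationary Signal Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time needed to learn the statistics of a fluctuating signal depends on the quantum resources of the sensor. Park and Oh recently showed that, for a continuously monitored stationary signal, a protected idler reduces this time exponentially in the number $n$ of temporal modes per window. In this work, we give a shorter proof of their separation. We choose the hard pulses so that the channel they induce is exactly a measurement followed by a state preparation, with the tested hypothesis entering only the prepared state. The probe then cancels from the likelihood ratio, and one use of the Plancherel identity bounds the information in a pulse. A single argument covers sequentially prepared and temporally entangled probes of arbitrary energy. It shows that local idler-free sensing needs $\Omega((e\kappa)^n n^{-5/2}\eps^{-2})$ windows to estimate the window characteristic function to accuracy $\eps$ on the ball $|\beta|^2\le\kappa n$. This implies both of the original lower bounds throughout their parameter range and improves their exponential rates.
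\end{abstract}
\maketitle

\section{Introduction}

Many precision measurements aim to characterize a force or field that fluctuates in time~\cite{degen2017,clerk2010}. When the sensor responds linearly, the signal displaces a sequence of bosonic modes, and its temporal correlations appear in the joint distribution of these displacements. The cost of learning that distribution can depend strongly on how the modes are prepared and measured.

Quantum learning theory has made this dependence quantitative. A quantum memory gives exponential savings in learning states and Pauli channels~\cite{huang2022,chen2022memory,chen2024tight}, and entanglement with an idler does the same for multimode random displacement channels~\cite{oh,liu2025}. Related separations are known for sensing classical fields~\cite{cotler2026,kannan2026}, including a separation in total sensing time between Gaussian sensors with different amounts of squeezing~\cite{mele2026}.

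Park and Oh~\cite{parkoh} proved that the advantage of an idler persists for a single realization of a stationary signal, with cost measured by acquisition time. Their upper bound is a short variance calculation, and most of the work lies in their two idler-free lower bounds. For sequentially prepared probes, they combine the displacement-overlap inequality of Ref.~\cite{oh} with a second overlap inequality for pulses that cross bin boundaries. A determinant estimate shows that the hidden feature survives random arrival times, and a renewal coupling controls the dependence between windows. For temporally entangled probes, a further argument lifts the scalar estimate to an operator inequality and loses more than half of the exponent.

In this work, we prove both lower bounds by one argument that needs none of these estimates. We define the amplitude distribution of a pulse as the convolution of two quantum states. The resulting displacement channel measures its input using the first state and prepares a displaced copy of the second. We place the sign to be tested in the second state alone. Once the internal measurement outcome is added to the record, the likelihood ratio no longer involves the probe, so its energy and entanglement play no role. What remains is the characteristic function of a single state, whose squared modulus has integral at most one. The lower bound is therefore set by the volume of the query region.

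The model, the upper bound, and the use of pulses with one component per bin come from Ref.~\cite{parkoh}. Hiding a signed feature in a random direction follows Refs.~\cite{huang2022,chen2024tight,oh}, and our Plancherel step is the bosonic analogue of the sum over Pauli operators in Refs.~\cite{huang2022,chen2022memory}. The convolution of states is due to Werner~\cite{werner1984}, and the states we convolve are the three-peak states that Coroi and Oh introduced for state learning~\cite{coroi2025}. Polloreno and Smith~\cite{polloreno2026} use an approximate measure-and-prepare description for a single mode with a known frequency and an energy constraint. Our contribution is to build the hard signal so that such a description is exact for every input.

\section{Setup}\label{sec:setup}

\subsection{Stationary signal and temporal modes}

We use the model of Ref.~\cite{parkoh}, with the bin duration as the unit of time. The sensor output is a complex displacement field $\xi_\theta(t)$ whose law, labeled by $\theta$, is unknown. The field is strictly stationary, meaning that its law is invariant under every real time shift. Its mean power is $\E_\theta|\xi_\theta(t)|^2$. Each bin $[j,j+1)$ carries one bosonic mode, which the field displaces by
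\begin{align}
 X_j\coloneqq\int_j^{j+1}\xi_\theta(u)\,du.
\end{align}
On any number of modes, the displacement operator is $D(\alpha)\coloneqq\exp\sum_k(\alpha_k\hat a_k^\dagger-\alpha_k^*\hat a_k)$, and we write
\begin{align}
 \cD_\alpha(A)\coloneqq D(\alpha)AD(\alpha)^\dagger.
\end{align}
A window of duration $T=n$ starting at a real time $t$ is described by the vector $\bm X_t\in\mathbb C^n$ with entries $\int_{t+k}^{t+k+1}\xi_\theta(u)\,du$ for $k=0,\ldots,n-1$.

\subsection{Learning from a single record}

A protocol observes the $J$ bins in $[0,J)$, so that $\tobs=J$. Its target is the window characteristic function
\begin{align}
 \chi_{T,\theta}(\beta)\coloneqq\E_\theta\big[e^{\bm X_0^\dagger\beta-\beta^\dagger\bm X_0}\big],
 \qquad|\beta|^2\le\kappa n.
\end{align}
The measurements are chosen without knowledge of $\beta$. For each signal law and each allowed $\beta$, the estimate computed from the record must satisfy
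\begin{align}
 \Pr\nolimits_\theta\big[|\hat\chi_T(\beta)-\chi_{T,\theta}(\beta)|\le\eps\big]\ge1-\delta.
 \label{eq:learning}
\end{align}
Let $\bmix(g)$ be the supremum over $t$ of the total variation distance between the law of $(\bm X_t,\bm X_{t+gT})$ and the product of its marginals. The dependence time is
\begin{align}
 \tdep\coloneqq4T\sum_{g\ge1}\bmix(g).
\end{align}

\subsection{Sensing protocols}\label{sec:protocols}

In a local idler-free protocol, the probes start in an arbitrary joint state, with no bound on their energy. Before bin $j$, any channel may act on probe $j$ and the systems reserved for later bins. Probe $j$ is then displaced and measured destructively by an arbitrary single-mode POVM. The channel and the POVM may depend on earlier outcomes and on a random seed. Sequential preparation is the special case in which each channel replaces probe $j$ by a fresh state.

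The record $o$ consists of the seed and all outcomes. As observed in Ref.~\cite{parkoh}, fixing $o$ fixes every feedback channel, and each channel commutes with the displacements and effects of earlier bins. We may thus apply all the channels first, obtaining a state $\rho_o$ of the probes. Given $X=(X_0,\ldots,X_{J-1})$, the record has density
\begin{align}
 P(o\mid X)=\Tr\Big[\Big(\bigotimes_jE_{o,j}\Big)\cD_X(\rho_o)\Big],
 \label{eq:born}
\end{align}
where $E_{o,j}\ge0$ is the bounded effect observed in bin $j$. Neither $\rho_o$, the effects, nor the reference measure on records depends on the signal. Equation~\eqref{eq:born} holds directly for discrete outcomes, and continuous outcomes reduce to it by a photon-number cutoff (see Appendix~\ref{app:outcomes}).

\section{Entanglement-assisted sensing}\label{sec:upper}

For completeness, we recall the upper bound of Ref.~\cite{parkoh} and its proof. In each bin, the probe and a protected idler share a two-mode squeezed vacuum with squeezing $r$. With $[\hat x,\hat p]=2i$, the commuting observables $\hat x_a-\hat x_i$ and $\hat p_a+\hat p_i$ are independent centered Gaussians of variance $2\nu$, where $\nu\coloneqq e^{-2r}$~\cite{weedbrook2012}. The signal adds $2\Re X_j$ to the first and $2\Im X_j$ to the second. A Bell measurement therefore returns $Y_j=X_j+\Xi_j$, with independent circular Gaussian noises $\Xi_j\sim\CN(0,\nu)$.

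Let $\bm Y^{(i)}$ collect the outcomes in window $i$, and let $\hat\chi_T(\beta)$ be the average over $N$ consecutive windows of
\begin{align}
 U_i\coloneqq e^{\nu|\beta|^2}e^{\bm Y^{(i)\dagger}\beta-\beta^\dagger\bm Y^{(i)}}.
\end{align}
Given the signal, the $U_i$ are independent, and their means are the phases $e^{\bm X_{iT}^\dagger\beta-\beta^\dagger\bm X_{iT}}$. Hence the estimator is unbiased, and terms $g\ge1$ windows apart have covariance at most $2\bmix(g)$ in modulus. Each term has variance at most $e^{2\nu\kappa n}$, so the mean-square error is at most $(e^{2\nu\kappa n}+\tdep/T)/N$. Chebyshev's inequality gives the following result.

\begin{theorem}[Learning from Bell measurements~\cite{parkoh}]\label{thm:upper}
Let $\kappa>0$, $r\ge0$, and $0<\eps,\delta<1$. For a stationary signal with finite $\tdep$, the Bell scheme satisfies Eq.~\eqref{eq:learning} with
\begin{align}
 \frac{\tobs}{T}=\left\lceil\frac{e^{2\kappa ne^{-2r}}+\tdep/T}{\delta\eps^2}\right\rceil.
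\end{align}
\end{theorem}

\section{Limits of local idler-free sensing}\label{sec:lower}

We now turn to the lower bound. For each hidden direction $\eta$, we construct two stationary signals whose characteristic functions at $\eta$ differ by more than $2\eps$. A successful learner must distinguish them. We then show that, on average over $\eta$, their records remain close until exponentially many pulses have arrived.

\subsection{Observation-time limit}

\begin{theorem}[Observation time for arbitrary joint inputs]\label{thm:lower}
Let $n\ge8$, $\kappa\ge15/16$, and $0<\eps\le1/(24n)$. Suppose that a local idler-free protocol satisfies Eq.~\eqref{eq:learning} with $\delta=1/3$ for every strictly stationary signal with finite mean power and $\tdep\le4e^2T$. Then
\begin{align}
 \frac{\tobs}{T}\ge\frac{V}{4608\,n^2\eps^2},\qquad
 V\coloneqq\frac{(\kappa n)^n-1}{n!}.
 \label{eq:lower}
\end{align}
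\end{theorem}

Stirling's formula gives $V=\Theta((e\kappa)^n/\sqrt n)$. Throughout the stated range we also have (see Appendix~\ref{app:volume})
\begin{align}
 V\ge\tfrac9{10}\Gamma^{n/2}>200,\qquad\Gamma\coloneqq2\kappa+\sqrt{1+4\kappa^2}.
 \label{eq:volume}
\end{align}
Theorems~2 and~3 of Ref.~\cite{parkoh} assert, under the same hypotheses and for even $n$, the bounds $\Omega(\Gamma^{n/2}/(n\eps)^2)$ for sequential preparation and $\Omega((50\Gamma/81)^{n/4}/(n\eps)^2)$ for entangled inputs. Both follow from Eqs.~\eqref{eq:lower} and~\eqref{eq:volume}.

\subsection{A hard stationary signal family}\label{sec:family}

We integrate over $\mathbb C^d$ with the measure $d\alpha\coloneqq\pi^{-d}d^{2d}\alpha$. For a trace-class operator $A$ on $d$ modes, set $\chi_A(\beta)\coloneqq\Tr[AD(\beta)]$. Our main tool is the Plancherel identity for displacement operators~\cite{cahill1969},
\begin{align}
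 \Tr[A^\dagger B]=\int\overline{\chi_A(\beta)}\,\chi_B(\beta)\,d\beta.
 \label{eq:plancherel}
\end{align}
It has the following consequence, proved in Appendix~\ref{app:convolution}.

\begin{lemma}[Convolution of states~\cite{werner1984}]\label{lem:conv}
For states $A$ and $B$ on $d$ modes,
\begin{align}
 p_{A,B}(\alpha)\coloneqq\Tr[\cD_\alpha(A)B]
\end{align}
is a probability density with characteristic function $\overline{\chi_A}\chi_B$. For every positive trace-class $\rho$,
\begin{align}
 \int p_{A,B}(\alpha)\,\cD_\alpha(\rho)\,d\alpha=\int\Tr[\cD_z(A)\rho]\,\cD_z(B)\,dz.
 \label{eq:mp}
\end{align}
\end{lemma}

Thus a random displacement with density $p_{A,B}$ is the same channel as measuring the POVM $\cD_z(A)\,dz$ and then preparing $\cD_z(B)$.

\medskip
\noindent\textit{Pulse amplitudes.} Fix the parameters
\begin{align}
 \ep\coloneqq24n\eps,\qquad c\coloneqq100\kappa n,\qquad w\coloneqq\ep^2/V,
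\end{align}
so that $\ep\le1$ and $w<1/200$. The hidden direction $\eta\in\mathbb C^n$ ranges over the shell $1\le|\eta|^2\le\kappa n$, which has measure $V$. We write $\E_\eta$ for the uniform average over this shell.

Let $\hat N$ be the total photon number of $n$ modes, let $q\coloneqq(c-1)/(c+1)$, and define
\begin{align}
 R\coloneqq(1-q^2)^{n/2}q^{\hat N},\qquad
 S_\eta\coloneqq\frac{D(\eta)-D(-\eta)}{2i}.
\end{align}
Then $\omega\coloneqq R^2$ is a thermal state, and $S_\eta$ is Hermitian with norm at most one. The operator $A_\eta\coloneqq RS_\eta R$ has trace $\Im\chi_\omega(\eta)=0$. Consequently,
\begin{align}
 \omega_x\coloneqq R(\Id+xS_\eta)R=\omega+xA_\eta
 \label{eq:states}
\end{align}
is a state for every $x\in[-1,1]$. For $s=\pm1$, we take the amplitude density
\begin{align}
 p_{\eta,s}\coloneqq\frac12\sum_{b=\pm1}p_{\omega_b,\;\omega_{s\ep b}}.
 \label{eq:marks}
\end{align}
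The sign $s$ appears only in the prepared state. Averaging over $b$ removes the cross terms from the characteristic function, which by Lemma~\ref{lem:conv} is
\begin{align}
 \lambda_{\eta,s}(\beta)=|\chi_\omega(\beta)|^2+s\ep|\chi_{A_\eta}(\beta)|^2.
 \label{eq:markCF}
\end{align}
Gaussian integration gives (see Appendix~\ref{app:thermal})
\begin{align}
 |\chi_{A_\eta}(\eta)|^2\ge0.24,\qquad
 \int|\alpha|^2p_{\eta,s}(\alpha)\,d\alpha\le2nc.
 \label{eq:thermal}
\end{align}

\medskip
\noindent\textit{Pulse arrivals.} We use a Mat\'ern hard-core process~\cite{matern}. Take a Poisson process on $\mathbb R$ of rate $a\coloneqq(\ln5)/(4n)$. Independently give each point a uniform label in $[0,1]$ and an amplitude vector drawn from $p_{\eta,s}$. Keep a point if its label is the smallest within distance $2n$. The retained points $t_\ell$ form the schedule. They are at least $2n$ apart and have intensity
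\begin{align}
 \int_0^1ae^{-4nau}\,du=\frac1{5n}.
\end{align}
The pulse at $t_\ell$ consists of $n$ spikes of width $w$, one for each entry of its amplitude vector $\alpha_\ell$:
\begin{align}
 \xi_{\eta,s}(t)\coloneqq\sum_\ell\sum_{k=0}^{n-1}\alpha_{\ell,k}\,\varphi(t-t_\ell-k),
 \label{eq:field}
\end{align}
where $\varphi\coloneqq w^{-1}\mathbf 1_{[0,w)}$. We call a pulse \emph{split} if the fractional part of $t_\ell$ exceeds $1-w$. An unsplit pulse displaces $n$ consecutive bins by exactly $\alpha_\ell$.

The construction commutes with time shifts, so the field is strictly stationary. Its mean power is at most $2c/(5w)$ by Eq.~\eqref{eq:thermal}. The field on $[t,t+n)$ is determined by the marked Poisson points in $(t-3n,t+3n)$, so windows six or more steps apart are independent. Hence $\tdep\le20T<4e^2T$, and every signal $\theta=(\eta,s)$ belongs to the class of Theorem~\ref{thm:lower}.

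\subsection{Hypothesis testing and the proof}\label{sec:proof}

We first show that random arrival times do not erase the difference between the two signs.

\begin{proposition}[Separation of the targets]\label{prop:gap}
For every $\eta$ in the shell,
\begin{align}
 \chi_{T,(\eta,+)}(\eta)-\chi_{T,(\eta,-)}(\eta)>2\eps.
\end{align}
\end{proposition}
\begin{proof}
Given the schedule, $\bm X_0$ is a finite sum $\sum_\ell C_\ell\alpha_\ell$ with fixed real matrices $C_\ell$. Its conditional characteristic function at $\eta$ is $\prod_\ell\lambda_{\eta,s}(C_\ell^{\mathrm T}\eta)$. Equation~\eqref{eq:markCF} gives $\lambda_{\eta,+}\ge|\lambda_{\eta,-}|$, so every schedule contributes a nonnegative amount to the difference. With probability $(1-w)/(5n)$, a pulse starts in $[0,1-w]$, and then $\bm X_0$ equals its amplitude vector. Since $1-w\ge0.9$, the difference is at least
\begin{align*}
 \frac{0.9}{5n}\cdot2\ep\cdot0.24>2\eps.\tag*{\qedhere}
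\end{align*}
\end{proof}

Let $P_{\eta,s}$ be the law of the record under the signal $(\eta,s)$. We compare laws through their overlap $F(P,Q)\coloneqq\int\sqrt{dP\,dQ}\in[0,1]$. By Cauchy--Schwarz, discarding part of the data cannot decrease $F$.

\begin{proposition}[Overlap of the records]\label{prop:overlap}
Every local idler-free protocol satisfies
\begin{align}
 \E_\eta\big[1-F(P_{\eta,+},P_{\eta,-})\big]\le\frac{2\ep^2}{V}\cdot\frac{J+n}{5n}.
 \label{eq:overlap}
\end{align}
\end{proposition}
\begin{proof}
Only pulses starting in $(-n,J)$ can affect the record. Let $M$ be their number, and let $M'$ be the number of them that are split. Then
\begin{align}
 \E M=\frac{J+n}{5n},\qquad\E M'=w\,\E M.
 \label{eq:count}
\end{align}
First fix a schedule with $M'=0$. The $M$ pulses then displace disjoint blocks of $n$ bins. If a block extends beyond $[0,J)$, complete it with vacuum probes and identity effects. Let $E_\ell$ be the product of the effects $E_{o,j}$ over block $\ell$. Applying the effects of all other bins to $\rho_o$ and tracing those bins out leaves a positive trace-class operator $\tilde\rho_o$ on the blocks.

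\medskip
\noindent\textit{Removing the probe.} Average Eq.~\eqref{eq:born} over the amplitudes, using Eq.~\eqref{eq:marks} with one bit $b_\ell$ per pulse. For fixed $b=(b_1,\ldots,b_M)$, the joint amplitude density is $p_{A,B}$ with $A=\bigotimes_\ell\omega_{b_\ell}$ and $B=\bigotimes_\ell\omega_{s\ep b_\ell}$. By Eq.~\eqref{eq:mp} on $Mn$ modes, the record density is the $o$-marginal of
\begin{align}
 Q_s(o,b,z)\coloneqq{}&2^{-M}\Tr\Big[\tilde\rho_o\bigotimes_\ell\cD_{z_\ell}(\omega_{b_\ell})\Big]\nonumber\\
 &\times\prod_\ell\Tr\big[E_\ell\,\cD_{z_\ell}(\omega_{s\ep b_\ell})\big].
 \label{eq:Q}
\end{align}
In particular, $Q_s$ is a probability density. This remains true for $s=0$, where the amplitude density is $p_{\omega,\omega}$. Define
\begin{align}
 K_\ell\coloneqq R\,\cD_{-z_\ell}(E_\ell)\,R,\qquad
 G_\ell\coloneqq\frac{\Im\chi_{K_\ell}(\eta)}{\Tr K_\ell},
 \label{eq:K}
\end{align}
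with $G_\ell\coloneqq0$ if $K_\ell=0$. The operator $K_\ell$ is positive and trace class, so $|G_\ell|\le1$. By Eq.~\eqref{eq:states}, the $\ell$th factor in the second line of Eq.~\eqref{eq:Q} is $(1+s\ep b_\ell G_\ell)\Tr K_\ell$. The first line does not depend on $s$, and therefore
\begin{align}
 Q_s=Q_0\prod_\ell(1+s\ep b_\ell G_\ell).
 \label{eq:ratio}
\end{align}

\medskip
\noindent\textit{Response of one pulse.} The operator $K_\ell$ is determined by $(o,z)$ and involves neither $\eta$ nor $b$. For fixed $(o,z)$, Eq.~\eqref{eq:plancherel} gives
\begin{align}
 \E_\eta G_\ell^2\le\frac{\int|\chi_{K_\ell}(\eta)|^2\,d\eta}{V(\Tr K_\ell)^2}
 =\frac{\Tr K_\ell^2}{V(\Tr K_\ell)^2}\le\frac1V.
 \label{eq:response}
\end{align}

\medskip
\noindent\textit{Summing over pulses.} Using $\sqrt y\ge y$ and $\prod_\ell(1-y_\ell)\ge1-\sum_\ell y_\ell$ on $[0,1]$, we obtain from Eq.~\eqref{eq:ratio}
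\begin{align}
 \sqrt{Q_+Q_-}&=Q_0\prod_\ell\sqrt{1-\ep^2G_\ell^2}\nonumber\\
 &\ge Q_0\Big(1-\ep^2\sum_\ell G_\ell^2\Big).
\end{align}
The last bracket does not depend on $b$. Moreover, $(\omega_1+\omega_{-1})/2=\omega$, so $\sum_bQ_0$ is a probability density in $(o,z)$ that does not depend on $\eta$. We sum over $b$, average over $\eta$ using Eq.~\eqref{eq:response}, and integrate over $(o,z)$. This gives $\E_\eta F(Q_+,Q_-)\ge1-M\ep^2/V$, and discarding $(b,z)$ preserves the bound.

If $M'\ge1$, we use only $F\ge0$. For every schedule, the conditional record laws thus satisfy
\begin{align}
 \E_\eta[1-F]\le M\ep^2/V+M'.
\end{align}
The law of the schedule is the same for all $(\eta,s)$. Averaging over it with Eq.~\eqref{eq:count}, substituting $w=\ep^2/V$, and discarding the schedule proves Eq.~\eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each $\eta$ in the shell is an allowed query. Let $u_s$ be the probability under $P_{\eta,s}$ that $\hat\chi_T(\eta)$ lies within $\eps$ of $\chi_{T,(\eta,+)}(\eta)$. Equation~\eqref{eq:learning} and Proposition~\ref{prop:gap} give $u_+\ge2/3$ and $u_-\le1/3$. Keeping only this event and applying Cauchy--Schwarz yields
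\begin{align}
 F(P_{\eta,+},P_{\eta,-})&\le\sqrt{u_+u_-}+\sqrt{(1-u_-)(1-u_+)}\nonumber\\
 &\le\sqrt{1-(u_+-u_-)^2}\le\frac{17}{18}.
\end{align}
Proposition~\ref{prop:overlap} now implies
\begin{align}
 \frac Jn\ge\frac{5V}{36\ep^2}-1\ge\frac{V}{8\ep^2},
\end{align}
where the last step uses $V/\ep^2\ge72$. Substituting $\ep=24n\eps$ gives Eq.~\eqref{eq:lower}.
\end{proof}

\subsection{Comparison on the same signal family}

The signals of Sec.~\ref{sec:family} depend only on $n$, $\kappa$, and $\eps$, and they satisfy $\tdep\le20T$. Apply Theorem~\ref{thm:upper} to them with $r=\frac12\log(\kappa n)$, which uses $O(\kappa n)$ photons per mode. At $\delta=1/3$, the entanglement-assisted (EA) and idler-free (IF) acquisition times obey
\begin{align}
 \frac{T_{\mathrm{tot,EA}}}{T}=O\Big(\frac1{\eps^2}\Big),\qquad
 \frac{T_{\mathrm{tot,IF}}}{T}=\Omega\Big(\frac{(e\kappa)^n}{n^{5/2}\eps^2}\Big).
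\end{align}
For $\eps=1/(24n)$, the first is $O(n^2)$ and the second is exponential in $n$.

The narrow spikes make the mean power of this family exponentially large. This is permitted by Theorem~\ref{thm:lower} and by the theorems of Ref.~\cite{parkoh}, which assume only finite power. The particular family in Ref.~\cite{parkoh} has the additional property that its power is $O(n)$ at fixed $\kappa$. Our argument recovers this property with the same bound~\eqref{eq:lower} (see Appendix~\ref{app:power}).

\section{Conclusion}

We have given a short proof of the exponential separation in acquisition time found by Park and Oh. Defining the pulse amplitudes by a convolution of states has two effects. The channel takes a measure-and-prepare form, which removes the probe from the likelihood ratio. The perturbation of the characteristic function also becomes a squared modulus, so contributions from different arrival times cannot cancel.

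Sequential and temporally entangled probes now obey the same lower bound, with a larger exponent than either earlier bound. We do not claim that this exponent is optimal, and it remains possible that the two classes have different optimal rates. The question raised in Ref.~\cite{parkoh} of a separation at an accuracy independent of $n$ is also not settled here.

\clearpage
\appendix
\onecolumngrid

\section{Details of the observation-time lower bound}\label{app:details}

This appendix supplies the four facts deferred from the main text: the convolution identity, the two bounds in Eq.~\eqref{eq:thermal}, the volume estimate, and the treatment of continuous outcomes.

\subsection{Convolution of states}\label{app:convolution}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
The commutation relations give $\chi_{\cD_\alpha(A)}(\beta)=e^{\alpha^\dagger\beta-\beta^\dagger\alpha}\chi_A(\beta)$. By Eq.~\eqref{eq:plancherel},
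\begin{align}
 p_{A,B}(\alpha)=\int e^{\beta^\dagger\alpha-\alpha^\dagger\beta}\,\overline{\chi_A(\beta)}\chi_B(\beta)\,d\beta.
 \label{eq:fourier}
\end{align}
The function $\overline{\chi_A}\chi_B$ is continuous, and it is integrable as a product of two square-integrable functions. Its Fourier transform $p_{A,B}$ is nonnegative. When a continuous integrable function has a nonnegative Fourier transform, that transform is integrable and the inversion formula holds everywhere~\cite{steinweiss}. Thus
\begin{align}
 \int p_{A,B}(\alpha)\,e^{\alpha^\dagger\beta-\beta^\dagger\alpha}\,d\alpha=\overline{\chi_A(\beta)}\chi_B(\beta),
\end{align}
and $\beta=0$ gives the normalization. To prove Eq.~\eqref{eq:mp}, we may rescale $\rho$ to be a state. The weight on the right-hand side is then $p_{A,\rho}(z)$. Both sides are therefore states with characteristic function $\overline{\chi_A}\chi_B\chi_\rho$, and Eq.~\eqref{eq:plancherel} shows that they are equal.
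\end{proof}

\subsection{Thermal integrals}\label{app:thermal}

We prove Eq.~\eqref{eq:thermal}. The characteristic function of a thermal state~\cite{weedbrook2012} can be written as $\Tr[y^{\hat N}D(\beta)]=(1-y)^{-n}\exp[-\frac{1+y}{2(1-y)}|\beta|^2]$ for $0<y<1$. Taking $y=q$ and $y=q^2$ gives
\begin{align}
 \chi_R(\beta)=c^{n/2}e^{-c|\beta|^2/2},\qquad
 \chi_\omega(\beta)=e^{-(c+1/c)|\beta|^2/4}.
\end{align}
By definition, $2i\chi_{A_\eta}(\eta)=\Tr[RD(\eta)RD(\eta)]-\Tr[\cD_\eta(R)R]$. Applying Eq.~\eqref{eq:plancherel} to each trace,
\begin{align}
 \Tr[\cD_\eta(R)R]&=\int e^{\beta^\dagger\eta-\eta^\dagger\beta}\chi_R(\beta)^2\,d\beta=e^{-|\eta|^2/c},\\
 \big|\Tr[RD(\eta)RD(\eta)]\big|&\le\int\chi_R(\beta-\eta)\chi_R(\beta+\eta)\,d\beta=e^{-c|\eta|^2}.
\end{align}
On the shell, $|\eta|^2/c\le1/100$ and $c|\eta|^2\ge750$. Hence $|\chi_{A_\eta}(\eta)|\ge(e^{-1/100}-e^{-750})/2>0.49$, which proves the first bound.

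For the second bound, $\omega_x\le2\omega$ and $(\omega_1+\omega_{-1})/2=\omega$ imply $p_{\eta,s}\le2p_{\omega,\omega}$. The density $p_{\omega,\omega}$ has characteristic function $|\chi_\omega|^2$, so it is a centered circular Gaussian with variance $(c+1/c)/2\le c$ per mode. The second moment of $p_{\eta,s}$ is thus at most $2nc$.

\subsection{Volume of the query shell}\label{app:volume}

The ball $|\eta|^2\le y$ in $\mathbb C^n$ has measure $y^n/n!$, so the shell has measure $V$. To prove Eq.~\eqref{eq:volume}, put $x\coloneqq16\kappa/15\ge1$. Then $2\kappa=15x/8$ and $\sqrt{1+4\kappa^2}\le17x/8$, so $4\le\Gamma\le4x\le(2x)^2$. The inequality $n^n/n!\ge0.96\,(32/15)^n$ holds at $n=8$, where the left side exceeds $416$ and $(32/15)^8<430$. It persists for larger $n$, because successive values of the left side have ratio $(1+1/n)^n\ge9/4>32/15$. Therefore
\begin{align}
 V\ge0.96\,(2x)^n-1\ge0.9\,(2x)^n\ge0.9\,\Gamma^{n/2}\ge0.9\cdot2^8>200.
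\end{align}

\subsection{General outcomes}\label{app:outcomes}

We use a photon-number cutoff, as in Ref.~\cite{parkoh}. Outcome spaces are standard Borel and feedback rules are measurable. Let $\Pi_L$ project one mode onto at most $L$ photons, and insert the channel
\begin{align}
 \Lambda_L(\sigma)\coloneqq\Pi_L\sigma\Pi_L+\Tr[(\Id-\Pi_L)\sigma]\,|0\rangle\langle0|
\end{align}
immediately before every readout. A POVM $E(\cdot)$ is then replaced by $\Pi_LE(\cdot)\Pi_L+\langle0|E(\cdot)|0\rangle(\Id-\Pi_L)$. The new POVM is determined by finitely many matrix elements, so it has a bounded positive density with respect to the finite measure $\Tr[\Pi_LE(\cdot)]$. Composing these measures bin by bin with the law of the seed gives a signal-independent reference measure for which Eq.~\eqref{eq:born} holds. The proof of Proposition~\ref{prop:overlap} therefore applies for every $L$.

Now fix a signal law and insert the cutoffs one at a time, starting from the last bin. When the cutoff is inserted in bin $j$, the earlier bins are still unmodified. The joint state $\sigma_j$ just before this readout, conditioned on the signal and the earlier record, thus has a distribution independent of $L$. The insertion changes the record law by at most $\frac12\E\|(\Lambda_L\otimes\mathrm{id})(\sigma_j)-\sigma_j\|_1$ in total variation, which tends to zero by dominated convergence. Since there are finitely many bins, the record laws converge in total variation as $L\to\infty$. The overlap $F$ is bounded and continuous in total variation, so Eq.~\eqref{eq:overlap} passes to the limit.

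\section{Pulses of polynomial power}\label{app:power}

This appendix is not needed for Theorem~\ref{thm:lower}. We show that Eq.~\eqref{eq:lower} remains valid when the protocol is only required to succeed on signals of mean power $O(\kappa n)$. We widen the spikes and add the canceling background of Park and Oh~\cite{parkoh}. A split pulse is then again a convolution of states, so the same proof applies to it.

Keep the schedule and amplitudes of Sec.~\ref{sec:family}, but set $w\coloneqq1/30$. For each pulse, independently draw $\zeta_0,\ldots,\zeta_n$ with independent $\CN(0,1)$ increments $\zeta_k-\zeta_{k-1}$, where $\zeta_{-1}\coloneqq0$. Add to the pulse the background
\begin{align}
 \sum_{k=0}^{n}\zeta_k\,\varphi(t-t_\ell-k+w)-\sum_{k=0}^{n-1}\zeta_k\,\varphi(t-t_\ell-k-w).
\end{align}
All spikes are disjoint and $\E|\zeta_k|^2=k+1$, so the mean power is at most $[2nc+(n+1)^2]/(5nw)=O(\kappa n)$. The pulse is supported in $[t_\ell-w,t_\ell+n)$. Distinct pulses still touch disjoint sets of bins, and windows seven or more steps apart are independent. Hence $\tdep\le24T<4e^2T$.

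\medskip
\noindent\textit{Separation of the targets.} Given the schedule, the background multiplies the two window characteristic functions by the same positive Gaussian factor. If a pulse starts in $[w,1-2w]$, its background cancels in every bin of the window. This interval has length $0.9$, so the proof of Proposition~\ref{prop:gap} is otherwise unchanged.

\medskip
\noindent\textit{Overlap of the records.} Condition on the schedule and on the backgrounds of the unsplit pulses. These backgrounds are fixed displacements, independent of $(\eta,s)$, and we absorb them into $\rho_o$. A split pulse starts at $j-fw$ for an integer $j$ and some $0<f<1$. It displaces the $n+1$ bins $j-1,\ldots,j+n-1$ by
\begin{align}
 H\alpha+(\zeta_k-\zeta_{k-1})_{k=0}^{n},\qquad H\alpha\coloneqq f(\alpha,0)+(1-f)(0,\alpha).
\end{align}
This vector has characteristic function $\lambda_{\eta,s}(H^{\mathrm T}\beta)e^{-|\beta|^2}$. Since $\|H\|\le1$, there is a channel $\cG$ from $n$ modes to $n+1$ modes with
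\begin{align}
 \chi_{\cG(A)}(\beta)=\chi_A(H^{\mathrm T}\beta)\,e^{-|\beta|^2/2}.
\end{align}
To construct it, use a passive network with transfer matrix $H$ and vacuum in its other ports. This gives $\chi_A(H^{\mathrm T}\beta)e^{-\beta^\dagger(\Id-HH^{\mathrm T})\beta/2}$, and a random displacement drawn from $\CN(0,HH^{\mathrm T}/2)$ supplies the remaining factor.

By Lemma~\ref{lem:conv}, the displacement of a split pulse therefore has the density~\eqref{eq:marks} with every $\omega_x$ replaced by $\cG(\omega_x)$. Make the same replacement on its block in Eq.~\eqref{eq:Q}, and set $K_\ell\coloneqq R\,\cG^*(\cD_{-z_\ell}(E_\ell))\,R$ in Eq.~\eqref{eq:K}, where $\cG^*$ is the adjoint channel. This operator is positive and involves neither $\eta$ nor $b$, and $\sum_bQ_0$ is still independent of $\eta$. The proof of Proposition~\ref{prop:overlap} now gives $\E_\eta[1-F]\le M\ep^2/V$ for every schedule, where $M$ counts the starts in $(-n,J+w)$. Since $\E M\le2(J+n)/(5n)$, Eq.~\eqref{eq:overlap} holds for this family, and Eq.~\eqref{eq:lower} follows as before.

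\end{document}
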